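\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage,enumerate,hyperref}

\newcommand\G{\boldsymbol G}
\newcommand\SIGMA{\boldsymbol\sigma}
\newcommand\hs{\hat{\boldsymbol\sigma}}
\newcommand\minf{m_{\mathrm{inf}}}
\newcommand\malg{m_{\mathrm{alg}}}
\newcommand\mcomp{m_{\mathrm{comp}}}
\newcommand\LC{\mathrm{LC}}
\newcommand\cA{\mathcal A}
\newcommand\cF{\mathcal F}
\newcommand\cO{\mathcal O}
\newcommand\cR{\mathcal R}
\newcommand\cT{\mathcal T}
\newcommand\cU{\mathcal U}
\newcommand\eps{\varepsilon}
\newcommand\Erw{\mathbb E}
\newcommand\pr{\mathbb P}
\newcommand\Bin{\mathrm{Bin}}
\newcommand\Po{\mathrm{Po}}
\newcommand\dTV{d_{\mathrm{TV}}}
\newcommand\ind[1]{\boldsymbol 1\{#1\}}
\newcommand\whp{w.h.p.}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
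\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{The computational threshold for random group testing under a planted Label Cover hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In non-adaptive group testing, $k\sim n^\theta$ infected individuals out of $n$ are to be found from pooled tests. On the standard random designs, exhaustive search finds almost all of them with about $k\log(n/k)/\log2$ tests, whereas the known efficient algorithms need $k\log(n/k)/\log^22$. We prove that the second bound is the sharp threshold for polynomial time algorithms, assuming that planted instances of sparse random Label Cover are hard to detect. Under this hypothesis, for every $0<\theta<1$, no efficient algorithm finds even a constant fraction of the infected individuals below the threshold, on either the constant-column or the Bernoulli design. The hypothesis thus implies that {\tt DD} is an asymptotically optimal efficient algorithm for exact recovery on the constant-column design. The proof is an unconditional average-case reduction. On the constant-column design it extends to all tests with finitely many outcomes and a log-concave response, such as threshold tests.
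\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
A population of $n$ individuals contains $k$ infected ones. A test takes a group of individuals and reports whether the group has an infected member~\cite{Dorfman,survey}. All $m$ groups have to be chosen before any result is known. In the \emph{constant-column design} $\G=\G(n,m,\Delta)$ each individual picks $\Delta$ tests independently and uniformly, with replacement. In the \emph{Bernoulli design} each individual joins each test independently with the same probability. We assume that $k\sim n^\theta$ for a fixed $0<\theta<1$ and that the infected set $V_1$ is a uniformly random $k$-set. Its indicator vector is $\SIGMA$, and $\hs$ is the vector of test results.

Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{CGHL} asked two questions about $\G$. For which $m$ is $\SIGMA$ determined by the test results, and for which $m$ can it be computed efficiently? The relevant quantities are
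\[
\minf=\max\left\{\frac1{\log2},\frac{\theta}{(1-\theta)\log^22}\right\}k\log\frac nk,\qquad
\malg=\max\left\{1,\frac\theta{1-\theta}\right\}\frac{k\log(n/k)}{\log^22}.
\]
They answered the first question by proving that $\minf$ is the sharp information-theoretic threshold. As to the second, the simple {\tt DD} algorithm succeeds above $\malg$~\cite{JAS}. They showed that both {\tt DD} and the greedy vertex cover algorithm {\tt SCOMP} of~\cite{ABJ} fail below $\malg$. For $\theta<1/2$ we have $\minf<\malg$, and it remained open whether some other efficient algorithm works in between.

The gap can be avoided by switching to a spatially coupled design~\cite{SPIV}. On the two plain random designs, however, no efficient algorithm is known to get by with a constant factor fewer than
\[
\mcomp=\frac{k\log(n/k)}{\log^22}
\]
tests, even if we only ask for a constant fraction of the infected individuals. Exhaustive search finds almost all of them above $k\log(n/k)/\log2$; see~\cite{CGHWZ}.

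We show that an efficient algorithm that beats $\mcomp$ would detect planted solutions in random Label Cover far below the log-density threshold of Chlamt\'a\v c, Manurangsi, Moshkovitz and Vijayaraghavan~\cite{CMMV}. If that task is hard, the second question of~\cite{CGHL} is therefore answered for every $\theta$, with the exact constant.

\subsection{The computational threshold}
We begin with the hardness assumption. For constants $\gamma,\delta>0$ and a large integer $L$ let
\[
S=\lceil L^\delta\rceil,\qquad r=\lceil L^\gamma\rceil,\qquad Q=rL.
\]
Let $H$ be a random bipartite graph with $S$ left and $S$ right vertices, each edge being present independently with probability $(\log L)^7/S$. An instance of $\LC(\gamma,\delta)$ consists of $H$ and a map $f_e:[Q]\to[L]$ for every edge $e$. There are two models.
\begin{description}
\item[Null] The maps $f_e$ are independent and uniformly random.
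\item[Planted] Each left vertex $w$ gets a label $\tau_w\in[Q]$ and each right vertex $v$ a label $\tau'_v\in[L]$, independently and uniformly. Given the labels, the maps are independent, and $f_{wv}$ is uniform subject to $f_{wv}(\tau_w)=\tau'_v$.
\end{description}
Call $\LC(\gamma,\delta)$ \emph{easy} if there are randomised circuits of size $L^{O(1)}$ that, along some infinite sequence of values of $L$, tell the two models apart with error probability $o(1)$.

\begin{hypothesis}[Planted Label Cover]\label{Hyp}
For every $\gamma>0$ there are arbitrarily small $\delta>0$ such that $\LC(\gamma,\delta)$ is not easy.
\end{hypothesis}

Section~\ref{Sec_related} discusses the origin of this hypothesis and the evidence for it. Note that it makes no reference to a sharp constant.

A \emph{decoder} is a possibly randomised algorithm $\cA$ that receives the design, the test results and $k$, and returns a set of at most $K$ individuals, for some $K=kn^{o(1)}$. Its \emph{overlap} is $\Erw|\cA(\G,\hs,k)\cap V_1|/k$.

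\begin{theorem}\label{Thm_main}
Assume Hypothesis~\ref{Hyp}. Let $0<\theta<1$, $\eps>0$ and $m<(1-\eps)\mcomp$. Then every polynomial time decoder has overlap $o(1)$
\begin{enumerate}[(i)]
\item on the constant-column design, for any choice of $\Delta=\Delta(n)$;
\item on the Bernoulli design, for any choice of the inclusion probability.
\end{enumerate}
\end{theorem}

The bound is sharp. With $(1+\eps)\mcomp$ tests and suitable parameters, all but $o(k)$ individuals can be classified efficiently on both designs~\cite{CGHWZ,SC}. Hence, under the hypothesis, the best overlap attainable in polynomial time jumps from $0$ to $1$ at $\mcomp$. For exact recovery we obtain the following.

\begin{corollary}\label{Cor_DD}
Assume Hypothesis~\ref{Hyp}. Let $0<\theta<1$, $\eps>0$ and $m<(1-\eps)\malg$. Then for any $\Delta$, every polynomial time algorithm that is given $\G,\hs,k$ outputs $\SIGMA$ with probability $o(1)$.
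\end{corollary}

So under the hypothesis no efficient algorithm improves on {\tt DD} to first order on $\G$. In particular, for $\theta<1/2$ a change of design, as in~\cite{SPIV}, is then necessary to reach $\minf$ efficiently.

\subsection{Other types of tests}
Let $Y_a$ be the number of edges of $\G$ that join test $a$ to infected individuals, counted with multiplicity. A \emph{channel} $\psi$ with a finite outcome set $\Omega$ produces the results independently, with $\hs_a=\omega$ having probability $\psi(\omega|Y_a)$. We discard outcomes that never occur. Call $\psi$ \emph{log-concave} if
\begin{equation}\label{eq_lc}
\psi(\omega|i+1)\,\psi(\omega|j)\ge\psi(\omega|i)\,\psi(\omega|j+1)\qquad\text{for all $\omega\in\Omega$ and $0\le i<j$.}
\end{equation}
Ordinary tests are log-concave. So are threshold tests $\ind{Y_a\ge t}$, truncated counts $\min\{Y_a,t\}$, ordinary tests with false positives, and dilution noise, where a test is negative with probability $u^{Y_a}$.

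For $\nu>0$ put $p_y=e^{-\nu}\nu^y/y!$ and
\[
P(\omega)=\sum_{y\ge0}p_y\psi(\omega|y),\quad P^+(\omega)=\sum_{y\ge0}p_y\psi(\omega|y+1),\quad
\ell(\omega)=\frac{P^+(\omega)}{P(\omega)},\quad I(\nu)=\sum_\omega P^+(\omega)\log\ell(\omega).
\]
If $k\Delta/m\to\nu$, then $P$ and $P^+$ are the limiting distributions of the result of a test chosen by a healthy and by an infected individual, respectively.

\begin{theorem}\label{Thm_channel}
Let $\psi$ be a log-concave channel with finitely many outcomes, let $0<\theta<1$ and let $c,d>0$. Consider the constant-column design with $m\sim ck\log(n/k)$ and $\Delta\sim d\log(n/k)$.
\begin{enumerate}[(i)]
\item If $d\,I(d/c)>1$, then a polynomial time algorithm classifies all but $o(k)$ individuals correctly \whp
\item If $d\,I(d/c)<1$ and Hypothesis~\ref{Hyp} holds, then every polynomial time decoder has overlap $o(1)$.
\end{enumerate}
\end{theorem}

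Part (i) is the familiar separate decoding of individuals (cf.~\cite{SC}). The contribution is part (ii), which follows at once from an unconditional reduction.

\begin{theorem}\label{Thm_red}
In the setting of Theorem~\ref{Thm_channel} suppose that $d\,I(d/c)<1$. There are $\gamma,\delta_0>0$ such that the following holds for all $0<\delta<\delta_0$. If the overlap of a decoder $\cA$ is bounded away from zero along a sequence of values of $n$, then along this sequence randomised circuits of size $n^{O(1)}$ with $\lceil\log n\rceil$ oracle calls to $\cA$ distinguish the two models of $\LC(\gamma,\delta)$ with $L=k\Delta$, with error probability $o(1)$.
\end{theorem}

\subsection{Discussion and related work}\label{Sec_related}
The closest prior work is by Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik~\cite{CGHWZ}. They determined when low-degree polynomials can distinguish a group testing instance from a null model. For the constant-column design and $\theta<2/3$ this happens at $(1-\frac{\theta}{2(1-\theta)})\mcomp$ tests, and above that point a polynomial time algorithm solves their detection problem. Thus its hardness cannot explain the threshold $\mcomp$ for any $\theta>0$. Iliopoulos and Zadik~\cite{IZ} had suggested that local search might reach the information-theoretic bound on the Bernoulli design; Lovig and Zadik~\cite{LZ} later proved lower bounds for a class of Markov chains. To our knowledge, no earlier reduction establishes hardness of decoding on either design. For other planted problems, hardness of recovery beyond the detection threshold has been approached through low-degree estimation~\cite{SW}, reductions~\cite{BJ} and algorithmic contiguity~\cite{Li}. Threshold tests are studied in~\cite{HMR,SPOT}.

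Some assumption is unavoidable at present, because the conclusion of Corollary~\ref{Cor_DD} implies $\mathrm P\ne\mathrm{NP}$. Hypothesis~\ref{Hyp} comes from the log-density framework (see~\cite{CM} for an overview). Chlamt\'a\v c et al.~\cite{CMMV} located the threshold at which local algorithms for random Label Cover break down, and suggested that it marks a computational phase transition. When $r$ is a power of $L$, these algorithms require the degrees of $H$ to be a power of $S$. Our degrees are only polylogarithmic, and the exponent $7$ is a matter of convenience. The precise formulation of the hypothesis is ours. In Appendix~\ref{App_LC} we show that it follows from its counterpart for exactly $r$-to-$1$ maps, and we prove that polynomials of degree up to $\sqrt S/2$ fail to separate the two models for small $\delta$. Still, the hypothesis has been studied much less than the planted clique conjecture, and we do not derive it from that conjecture.

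Our starting point is the lower bound argument of~\cite{CGHL}. There, one infected individual and one healthy individual can exchange their status without affecting any test. Above $\minf$ no exchange of any size exists. We therefore \emph{plant} one. We hide a set $T'$ of about $L^\delta$ healthy individuals who can jointly take the place of an equally large set $T\subseteq V_1$. The planted right labels of the Label Cover instance select $T$, the planted left labels select $T'$, and the edges of $H$ specify who takes over which test from whom. The construction has two properties.
\begin{itemize}
\item A null instance turns into an ordinary group testing instance.
\item On a planted instance the roles of $T$ and $T'$ are statistically symmetric.
\end{itemize}
By symmetry, a decoder that reports part of $T$ must also report part of $T'$, and this exposes the planted labels. A decoder that avoids $T$ while reporting other infected individuals exposes them as well. The construction needs polynomially more than $k$ healthy individuals who look infected when judged by their own tests. These are available precisely below $\mcomp$.

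Label Cover is the classical source of worst-case hardness for set cover~\cite{LY,Feige}, although those reductions do not produce random instances. Small hidden structures in random bipartite graphs appear as cryptographic assumptions in~\cite{ABW,BKR}. Lemma~\ref{Lem_split} is a form of the monotone size-bias coupling from Poisson approximation~\cite{BHJ}, and rejection sampling is a standard device in average-case reductions~\cite{BBH}. Tests whose positive results are flipped with a fixed probability violate~\eqref{eq_lc}, and we leave that case open.

\subsection{Notation}
Logarithms are natural, asymptotics refer to $n\to\infty$, possibly along a subsequence, and `\whp' means with probability $1-o(1)$. We identify the tests with $[m]$ and write $\partial x$ for the multi-set of tests of individual $x$. Total variation distance is denoted by $\dTV$. Sections~\ref{Sec_start}--\ref{Sec_dist} treat the constant-column design and Section~\ref{Sec_Ber} the Bernoulli design. Routine proofs are deferred to Appendix~\ref{App_pre}.

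\section{Getting started}\label{Sec_start}

Fix $\psi,\theta,c,d$ as in Theorem~\ref{Thm_red} and let $\nu=d/c$ and $I=I(\nu)\geq0$. Choose $\zeta>0$ with $d(I+\zeta)<1$ and set
\[
\lambda=\exp(-\Delta(I+\zeta)),\qquad \chi=(1-\theta)\bigl(1-d(I+\zeta)\bigr)>0,\qquad N=\lambda(n-k)=kn^{\chi+o(1)}.
\]
We take $L=k\Delta$, $\gamma=\chi/4$ and $\delta<\delta_0=\min\{\chi/4,\theta/2,\kappa\}$. Here $\kappa>0$ is the constant from Lemma~\ref{Lem_mu} below, which does not depend on $\delta$. Let $s=\lfloor S/\lceil\log n\rceil\rfloor$. Since $L=n^{\theta+o(1)}$, for large $n$ we have
\begin{equation}\label{eq_par}
s\le n^\delta,\qquad sQ\le Ln^{\chi/2}=o(N),\qquad s^2\le kn^{-\Omega(1)}.
\end{equation}

We first record the empirical distribution of the tests. Let $m_{y,\omega}$ be the number of tests $a$ with $Y_a=y$ and $\hs_a=\omega$.

\begin{lemma}\label{Lem_LLN}
W.h.p.\ we have $\sum_{y,\omega}(1+y)\,|m_{y,\omega}/m-p_y\psi(\omega|y)|=o(1)$.
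\end{lemma}

Next, let $\Omega^+=\{\omega:P^+(\omega)>0\}$. A test with an infected member always has its result in $\Omega^+$. For $\omega\in\Omega^+$ define two probability distributions on $\{0,1,\ldots\}$ by
\[
q_y=\frac{p_y\psi(\omega|y)}{P(\omega)},\qquad q_y^+=\frac{p_y\psi(\omega|y+1)}{P^+(\omega)}.
\]
We suppress the dependence on $\omega$ when it is clear. Given the result $\omega$, the first distribution describes the number of infected members seen by a healthy member of the test. The second describes the number of \emph{other} infected members seen by an infected one. They are related by
\begin{equation}\label{eq_sb}
q^+_{y-1}=\frac{y\,q_y}{\nu\,\ell(\omega)}\qquad(y\ge1).
\end{equation}
The following lemma is the only place where we use log-concavity.

\begin{lemma}\label{Lem_split}
For every $\omega\in\Omega^+$ there are numbers $\alpha_y,\beta_y\ge0$ such that, with $\alpha_{-1}=0$,
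\[
q_y^+=\alpha_y+\beta_y\qquad\text{and}\qquad q_y=\alpha_{y-1}+\beta_y\qquad\text{for all }y\ge0.
\]
\end{lemma}

\begin{proof}
Put $\alpha_y=\sum_{i\le y}(q_i^+-q_i)$ and $\beta_y=\sum_{i\le y}(q_i-q^+_{i-1})$, where $q^+_{-1}=0$. The two identities are immediate.

Suppose that two distributions $u,u'$ satisfy $u_iu'_j\ge u'_iu_j$ for all $i<j$. Summing over $i\le y<j$ gives $\sum_{i\le y}u_i\ge\sum_{i\le y}u'_i$. By~\eqref{eq_lc} this applies to $u=q^+$ and $u'=q$, so $\alpha_y\ge0$. By~\eqref{eq_sb} it applies to $u_i=q_i$ and $u'_i=q^+_{i-1}$, so $\beta_y\ge0$.
\end{proof}

Finally, we put the Label Cover instance into a regular form. Let $D'=\lceil\log^2n\rceil$ and $D=\lceil\log^3n\rceil+D'$. A \emph{regular instance} consists of random permutations $\pi_1,\ldots,\pi_D$ of $[s]$ and maps $f_{w,j}:[Q]\to[L]$ for $w\in[s]$, $j\in[D]$. We require that
\begin{equation}\label{eq_pi}
\pi_i(w)\ne\pi_j(w)\text{ for all $w$ and all }i\ne j,\qquad (\pi_j)_{j}\text{ and }(\pi_j^{-1})_{j}\text{ have the same distribution.}
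\end{equation}
In the null model all values $f_{w,j}(z)$ are independent and uniform, given the permutations. In the planted model we also draw independent uniform labels $\tau\in[Q]^s$, $\tau'\in[L]^s$ and overwrite $f_{w,j}(\tau_w)$ by $\tau'_{\pi_j(w)}$ for all $w,j$.

\begin{lemma}\label{Lem_reg}
There is a polynomial time procedure that succeeds \whp\ and, given success, turns a null (planted) instance of $\LC(\gamma,\delta)$ into $\lceil\log n\rceil$ independent, identically distributed null (planted) regular instances.
\end{lemma}

A pair $(w,z)\in[s]\times[Q]$ is called a \emph{row}. In the planted model the rows $(w,\tau_w)$ are the \emph{true rows}. We build a group testing instance from the indices $j\le\Delta$ alone. The last $D'$ indices are called \emph{spare} and are used to examine the output of the decoder.

\section{The embedding}\label{Sec_emb}

The reduction generates the infected individuals itself. Number them $1,\ldots,k$ and let $A(i,t)\in[m]$, $t\in\mathbb Z_\Delta$, be the tests of individual $i$. We identify the label set $[L]$ with $[k]\times\mathbb Z_\Delta$, so that each label \emph{points to} an infected individual.

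Every row will give rise to one healthy individual. If it simply copied the tests that its labels name, it would favour tests with many infected members, and we would lose a constant factor in $m$. The following step removes this bias. Given $A$ and $\hs$, define for $\omega\in\Omega^+$
\[
g_\omega(y)=\beta_y/q_y\in[0,1],\qquad Z_\omega=\sum_{b:\hs_b=\omega}g_\omega(Y_b),\qquad \beta(\omega)=\sum_{y\ge0}\beta_y,
\]
with the convention $0/0=0$. Let $a$ be a test with $Y_a=y+1\ge1$ and $\hs_a=\omega$. A \emph{relocation} of $a$ is the following random test.
\begin{itemize}
\item With probability $\alpha_y/q_y^+$ we \emph{stay} and return $a$.
\item With probability $\beta_y/q_y^+$ we \emph{jump}. We then return a test $b$ with $\hs_b=\omega$, chosen with probability $g_\omega(Y_b)/Z_\omega$.
\end{itemize}
If $Z_\omega=0$ we always stay. For ordinary tests $\beta_0=0$, so we always stay at a test with a single infected member.

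Let $\mu$ be the distribution of a relocation of $A(i,t)$ for a uniformly random label $(i,t)$. Let $\cU$ be the uniform distribution on $[m]^\Delta$, and define
\[
\cT=\{b\in[m]^\Delta:\lambda\mu^{\otimes\Delta}(b)\le\cU(b)\},\qquad
\cR(b)=\frac{\cU(b)-\lambda\mu^{\otimes\Delta}(b)\ind{b\in\cT}}{1-\lambda\mu^{\otimes\Delta}(\cT)}.
\]
Then $\cR$ is a probability distribution. All of $\mu,\cT,\cR$ are determined by $A$ and $\hs$.

\begin{lemma}\label{Lem_mu}
There is a constant $\kappa>0$ such that \whp\ $A,\hs$ satisfy the following.
\begin{enumerate}[(i)]
\item $Z_\omega=(P(\omega)\beta(\omega)+o(1))m$ for all $\omega\in\Omega^+$.
\item $\mu(b)\le(1+o(1))\ell(\hs_b)/m$, uniformly for all tests $b$.
\item $\mu^{\otimes\Delta}(\cT)\ge1-n^{-\kappa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume the estimate from Lemma~\ref{Lem_LLN}. Since $p_y\psi(\omega|y)g_\omega(y)=P(\omega)\beta_y$ and $g_\omega\le1$, we obtain (i).

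Relocation preserves the test result, so $\mu(b)=0$ if $\hs_b\notin\Omega^+$. Now let $\hs_b=\omega\in\Omega^+$ and $Y_b=y$. Then $q_y>0$. By~\eqref{eq_sb}, the probability of starting at $b$ and staying is
\[
\frac{y}{k\Delta}\cdot\frac{\alpha_{y-1}}{q^+_{y-1}}=\frac{\nu\ell(\omega)}{k\Delta}\cdot\frac{\alpha_{y-1}}{q_y}=(1+o(1))\frac{\ell(\omega)}m\cdot\frac{\alpha_{y-1}}{q_y}.
\]
If $\beta(\omega)=0$, no jump ends at $b$. Otherwise, by Lemma~\ref{Lem_LLN} and~\eqref{eq_sb}, the probability of starting at a test with result $\omega$ and jumping is
\[
\frac1{k\Delta}\sum_{i\ge1}m_{i,\omega}\,i\,\frac{\beta_{i-1}}{q^+_{i-1}}
=\frac{P(\omega)}\nu\sum_{i\ge1}i\,q_i\frac{\beta_{i-1}}{q^+_{i-1}}+o(1)=P^+(\omega)\beta(\omega)+o(1).
\]
So by (i) the probability of jumping to $b$ is $(1+o(1))\ell(\omega)\beta_y/(mq_y)$. The error terms do not depend on $y$. As $\alpha_{y-1}+\beta_y=q_y$, we obtain (ii).

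By (ii) and Lemma~\ref{Lem_LLN}, the tests with result $\omega$ have $\mu$-mass at most $P^+(\omega)+o(1)$. These masses and the $P^+(\omega)$ both sum to one, so equality holds up to $o(1)$. Hence under $\mu$ the variable $\log\ell(\hs_b)$ is bounded and has mean $I+o(1)$. By (ii), any tuple $(b_1,\ldots,b_\Delta)\notin\cT$ satisfies $\sum_j\log\ell(\hs_{b_j})\ge\Delta(I+\zeta-o(1))$. By Hoeffding's inequality this event has probability $\exp(-\Omega(\Delta))=n^{-\Omega(1)}$, which proves (iii).
\end{proof}

Given a regular instance, the procedure {\tt EMBED} works as follows.
\begin{enumerate}[\bf E1.]
\item Create $k$ infected individuals. Draw their tests $A(i,t)$ independently and uniformly, and draw the results $\hs$ from $\psi$.
\item For each row $(w,z)$ form a \emph{proposal} in $[m]^\Delta$. Its $j$th entry is a relocation of $A(i,t+j)$, where $(i,t)=f_{w,j}(z)$. All relocations use independent randomness.
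\item Draw $M\sim\Bin(n-k,\lambda)$ and create $M$ healthy individuals, called \emph{candidates}. The first $\min\{M,sQ\}$ of them are attached to the rows, in a fixed order, and receive their proposals. The others receive independent proposals from $\mu^{\otimes\Delta}$.
\item A candidate whose proposal lies in $\cT$ joins the proposed tests. The remaining candidates, and $n-k-M$ further healthy individuals, draw their tests independently from $\cR$.
\item Name the $n$ individuals by a uniformly random bijection. Output the resulting multi-graph $\G'$ and $\hs$.
\end{enumerate}
To sample from $\cR$, draw $b$ from $\cU$ and reject it with probability $\lambda\mu^{\otimes\Delta}(b)\ind{b\in\cT}/\cU(b)$. A trial fails with probability at most $\lambda=n^{-\Omega(1)}$. Thus {\tt EMBED} has circuits of polynomial size.\footnote{The real parameters $\lambda$, $g_\omega(y)$ and $\beta_y/q_y^+$ for $y\le n$ are hard-wired to $n$ binary digits, and $\mu,\cT,\cR$ are computed from the rounded values. We ignore the resulting exponentially small errors.}

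Run the decoder on the output and let $\cO=\cA(\G',\hs,k)$. Let $R$ be the set of rows whose attached candidate belongs to $\cO$.

\begin{proposition}\label{Prop_null}
In the null model the output of {\tt EMBED}, together with its infected set, has the same distribution as $(\G,\hs,V_1)$. Moreover, $|R|\le Ln^{-\chi/4}$ \whp
\end{proposition}

\begin{proof}
Condition on $A$ and $\hs$. The labels $f_{w,j}(z)$ are independent and uniform, and they remain so after the shift by $j$. Hence all proposals are independent samples from $\mu^{\otimes\Delta}$. In view of {\bf E5}, we may equivalently declare each healthy individual a candidate independently with probability $\lambda$. The healthy individuals then choose their tests independently from the distribution
\begin{equation}\label{eq_mix}
\lambda\mu^{\otimes\Delta}(b)\ind{b\in\cT}+\bigl(1-\lambda\mu^{\otimes\Delta}(\cT)\bigr)\cR(b)=\cU(b).
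\end{equation}
This proves the first claim.

Given $M$, the candidates are exchangeable, so each of them lies in $\cO$ with probability at most $K/M$. W.h.p.\ $M\ge N/2$. In this case~\eqref{eq_par} gives $\Erw[|R|\mid M]\le2sQK/N\le Ln^{-\chi/2+o(1)}$, and Markov's inequality completes the proof.
\end{proof}

\section{The exchange symmetry}\label{Sec_sym}

We turn to the planted model. Let $T$ be the set of infected individuals that the labels $\tau'_1,\ldots,\tau'_s$ point to. Let $T'$ be the set of candidates attached to the true rows. The next proposition shows that no algorithm, however slow, can tell which of the two sets is the infected one.

\begin{proposition}\label{Prop_sym}
In the planted model $|T|=|T'|=s$ \whp, and
\[
\dTV\bigl((\G',\hs,T),\,(\G',\hs,T')\bigr)=o(1).
\]
\end{proposition}

The proof has three steps. We first decouple the healthy individuals outside $T'$. Then we show that relocation is almost reversible. Finally, we exchange the two sides of the Label Cover graph.

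The \emph{ideal experiment} performs {\bf E1} and forms the proposals of the true rows as in {\bf E2}. It creates a set $T'$ of $s$ healthy individuals who join these proposed tests. It then adds $n-k-s$ healthy individuals whose tests are drawn from $\cU$ independently of everything else, and performs {\bf E5}.

\begin{lemma}\label{Lem_ideal}
In the planted model, the distributions of $(\G',\hs,T,T')$ under {\tt EMBED} and in the ideal experiment have total variation distance $o(1)$.
\end{lemma}

\begin{proof}
By~\eqref{eq_pi}, for each $w$ the labels $\tau'_{\pi_1(w)},\ldots,\tau'_{\pi_\Delta(w)}$ are independent and uniform. So given $A,\hs$, the proposal of any single true row has distribution $\mu^{\otimes\Delta}$. By Lemma~\ref{Lem_mu}(iii) and $\delta<\kappa$, \whp\ all $s$ of these proposals lie in $\cT$. By~\eqref{eq_par}, also $M\ge sQ$ \whp\ On these events the members of $T'$ join their proposed tests.

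Condition on $\pi,\tau,\tau',A,\hs$ and on the proposals of the true rows. This does not affect $M$, and the other proposals remain independent with distribution $\mu^{\otimes\Delta}$. If $M\ge sQ$, exactly $M-s$ of the $n-k-s$ healthy individuals outside $T'$ are candidates. If this number had distribution $\Bin(n-k-s,\lambda)$, then~\eqref{eq_mix} would give precisely the ideal experiment.

In fact, $M-s$ is distributed as a $\Bin(n-k-s,\lambda)$ variable minus an independent variable with values in $\{0,\ldots,s\}$. The binomial distribution is unimodal with largest atom $O(N^{-1/2})$, so a unit shift changes it by $O(N^{-1/2})$ in total variation. The total error is $O(s/\sqrt N)=o(1)$.
\end{proof}

From now on we work in the ideal experiment. The labels $\tau'_v$ point to distinct individuals with probability $1-O(s^2/k)=1-o(1)$. We condition on this event, which is independent of $\pi$.

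Let $E=[s]\times[\Delta]$. For $e=(w,j)\in E$ write $\tau'_{\pi_j(w)}=(i,t)$. Let $a_e=A(i,t+j)$, and let $b_e$ be its relocation in the proposal of the true row $(w,\tau_w)$. As $j$ runs through $[\Delta]$, the index $t+j$ runs through $\mathbb Z_\Delta$. Consequently,
\begin{equation}\label{eq_cols}
\begin{aligned}
&\text{the $v$th member of $T$ has the tests }(a_{(\pi_j^{-1}(v),j)})_{j\in[\Delta]},\\
&\text{the $w$th member of $T'$ has the tests }(b_{(w,j)})_{j\in[\Delta]}.
\end{aligned}
\end{equation}
Let $J\subseteq E$ be the set of indices at which a jump occurred, and let $A^0$ list the tests of the $k-s$ infected individuals outside $T$. Define the configuration $X$ and its reversal $X^*$ by
\[
X=\bigl(A^0,\hs,J,(a_e)_{e},(b_e)_{e}\bigr),\qquad X^*=\bigl(A^0,\hs,J,(b_e)_{e},(a_e)_{e}\bigr).
\]
Whatever the values of $\pi$ and $\tau'$, the entries of $A^0$ and the $a_e$ are independent and uniform. Hence $X$ is independent of $\pi$, and its distribution is invariant under permutations of $E$.

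\begin{lemma}\label{Lem_rev}
We have $\dTV(X,X^*)=o(1)$.
\end{lemma}

\begin{proof}
Let $Y_a^0$ be the number of entries of $A^0$ equal to $a$, and let $Z^0_\omega=\sum_{a:\hs_a=\omega}g_\omega(Y^0_a)$. Since $0\le g_\omega\le1$,
\begin{equation}\label{eq_Z}
|Z_\omega-Z_\omega^0|\le s\Delta=o(m).
\end{equation}
Call a configuration \emph{tidy} if the sets $\{a_e,b_e\}$, $e\in E$, are pairwise disjoint, if $J=\{e:a_e\ne b_e\}$, and if $Z_\omega^0\ge P(\omega)\beta(\omega)m/2$ for all $\omega\in\Omega^+$. Reversal preserves tidiness.

The configuration $X$ is tidy \whp\ Indeed, the last condition follows from Lemma~\ref{Lem_mu}(i) and~\eqref{eq_Z}. The $a_e$ are independent and uniform. Given $A,\hs$ as in Lemma~\ref{Lem_mu}(i), the jumps are independent, and each lands on any specific test with probability $O(1/m)$. So the first two conditions fail with probability $O(s^2\Delta^2/m)+o(1)=o(1)$.

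Let $x$ be tidy. We may assume that $a_e$ and $b_e$ have the same result $\omega_e\in\Omega^+$ for all $e$, and that $\beta(\omega_e)>0$ for all $e\in J$. Otherwise $x$ and $x^*$ both have probability zero. By tidiness, $Y_a=Y_a^0+1$ if $a$ is one of the $a_e$, and $Y_a=Y_a^0$ otherwise. Thus $\pr[X=x]$ is the product of $m^{-k\Delta}$ and the following factors.
\begin{itemize}
\item A test $a$ outside all the sets $\{a_e,b_e\}$ contributes $\psi(\hs_a|Y^0_a)$.
\item An index $e\notin J$ contributes $\psi(\omega|y+1)\alpha_y/q_y^+$, where $\omega=\omega_e$ and $y=Y^0_{a_e}$.
\item An index $e\in J$ contributes, with $\omega=\omega_e$, $y=Y^0_{a_e}$ and $y'=Y^0_{b_e}$,
\[
\psi(\omega|y+1)\frac{\beta_y}{q_y^+}\cdot\psi(\omega|y')\frac{\beta_{y'}}{q_{y'}Z_\omega}
=\frac{P^+(\omega)P(\omega)}{Z_\omega}\cdot\frac{\beta_y}{p_y}\cdot\frac{\beta_{y'}}{p_{y'}}.
\]
\end{itemize}
The last identity also holds if $q_y^+=0$ or $q_{y'}=0$, because $\beta_y\le q_y^+$ and $\beta_{y'}\le q_{y'}$. Reversal leaves the first two kinds of factors unchanged. In the third it exchanges $y$ and $y'$, which has no effect, and it changes $Z_\omega=\Theta(m)$ by at most $2s\Delta$, by~\eqref{eq_Z}. Hence, uniformly over tidy $x$,
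\[
\pr[X=x^*]=\bigl(1+O(s\Delta/m)\bigr)^{s\Delta}\,\pr[X=x]=(1+o(1))\pr[X=x].
\]
Summing over the tidy configurations proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_sym}]
By Lemma~\ref{Lem_ideal} it suffices to consider the ideal experiment, conditioned as above, in which $|T|=|T'|=s$. There $(\G',\hs,T,T')$ is built from $(\pi,X)$ by means of~\eqref{eq_cols} and independent randomness.

Let $\pi^{-1}=(\pi_j^{-1})_j$, and obtain $X^\dagger$ from $X^*$ by moving each index $(w,j)$ to $(\pi_j(w),j)$. By Lemma~\ref{Lem_rev}, by~\eqref{eq_pi} and by the invariance of $X$ under permutations of $E$, the pairs $(\pi^{-1},X^\dagger)$ and $(\pi,X)$ have total variation distance $o(1)$.

Now apply~\eqref{eq_cols} to $(\pi^{-1},X^\dagger)$. The $v$th member of $T$ receives the tests $(b_{(v,j)})_j$, and the $w$th member of $T'$ receives the tests $(a_{(\pi_j^{-1}(w),j)})_j$. All other individuals and all test results are as before. We have thus built the same population with $T$ and $T'$ exchanged. Since the names are assigned uniformly at random, $(\G',\hs,T,T')$ and $(\G',\hs,T',T)$ have total variation distance $o(1)$.
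\end{proof}

\section{The computational lower bound}\label{Sec_dist}

The reduction knows the infected set $V_1$, so it can compute $\rho=|\cO\cap V_1|/k$. Let $\xi=\log^{-1/4}n$, and let $\cF$ be the event that at least one of the following occurs.
\begin{enumerate}[\bf F1.]
\item For some row $(w,z)$, fewer than $(\rho-\xi)D'$ of the labels $f_{w,j}(z)$ with $j$ spare point to a member of $\cO$.
\item $|R|>Ln^{-\chi/4}$.
\item There are $v\in[s]$ and $u\in[L]$ such that for at least $\xi D'$ spare indices $j$ some row $(w,z)\in R$ satisfies $\pi_j(w)=v$ and $f_{w,j}(z)=u$.
\end{enumerate}
This event can be checked in polynomial time. Our test statistic is
\[
\Xi=\rho-2\cdot\ind{\cF}\in[-2,1].
\]

\begin{proposition}\label{Prop_stat}
In the null model $\Erw[\Xi]$ equals the overlap of $\cA$ up to $o(1)$. In the planted model $\Erw[\Xi]\le o(1)$.
\end{proposition}

\begin{proof}
Consider the null model. By Proposition~\ref{Prop_null}, $\Erw[\rho]$ is the overlap of $\cA$, and {\bf F2} has probability $o(1)$. The values of the spare maps are independent and uniform given $\pi,\cO,R$ and the names of the infected individuals. Each of them points into $\cO$ with probability $\rho$. By Hoeffding's inequality,
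\[
\pr[{\bf F1}]\le sQ\exp(-2\xi^2D')=o(1).
\]
If {\bf F2} does not occur, then for fixed $v,u$ the spare indices satisfy the condition in {\bf F3} independently, each with probability at most $|R|/L\le n^{-\chi/4}$. So in this case {\bf F3} has probability at most
\[
sL\,2^{D'}n^{-\chi\xi D'/4}=o(1).
\]
Thus $\pr[\cF]=o(1)$, which proves the first claim.

In the planted model let $\rho_T$ be the fraction of $v\in[s]$ for which $\tau'_v$ points into $\cO$. Let $\rho_{T'}$ be the fraction of true rows that lie in $R$. Since $\cO$ is computed from $\G'$ and $\hs$ alone, Proposition~\ref{Prop_sym} gives
\begin{equation}\label{eq_TT}
\Erw[\rho_T]=\Erw[\rho_{T'}]+o(1).
\end{equation}
Suppose that $\cF$ does not occur. Apply the negation of {\bf F1} to the true rows and average over $w$. As each $\pi_j$ is a permutation, we obtain $\rho_T\ge\rho-\xi$. Next apply the negation of {\bf F3} with $u=\tau'_v$ and sum over $v$. Each true row in $R$ is counted once for every spare index, so $s\rho_{T'}D'\le s\xi D'$. Therefore we always have
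\[
\rho\le\rho_T+\xi+\ind\cF\qquad\text{and}\qquad\rho_{T'}\le\xi+\ind\cF.
\]
Taking expectations and using~\eqref{eq_TT}, we find $\Erw[\rho]\le2\xi+2\pr[\cF]+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_red}]
Suppose that the overlap is at least $\rho_0>0$. Use Lemma~\ref{Lem_reg} to obtain $\lceil\log n\rceil$ independent regular instances, and compute $\Xi$ for each of them with fresh randomness. Answer `null' if the average exceeds $\rho_0/2$, and `planted' otherwise. By Proposition~\ref{Prop_stat} and Chebyshev's inequality the answer is correct \whp
\end{proof}

Theorem~\ref{Thm_channel}(ii) follows. Indeed, a polynomial time decoder whose overlap does not tend to zero would make $\LC(\gamma,\delta)$ easy for all $\delta<\delta_0$. Part (i) is proved in Appendix~\ref{App_pre}. For Theorem~\ref{Thm_main} we also need to dispose of degenerate parameters.

\begin{lemma}\label{Lem_deg}
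Consider ordinary tests on either design. Suppose that $m=o(k\log n)$, or that $m=O(k\log n)$ and the probability that a given test is positive tends to $0$ or to $1$. Then every decoder, efficient or not, has overlap $o(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{Thm_main}(i)]
Suppose that the overlap is bounded away from zero along a subsequence. Passing to a further subsequence, we may assume that $m/(k\log(n/k))\to c\le(1-\eps)/\log^22$ and $k\Delta/m\to\nu\in[0,\infty]$. Lemma~\ref{Lem_deg} shows that $c>0$ and $0<\nu<\infty$. Hence $\Delta\sim d\log(n/k)$ with $d=c\nu$. For ordinary tests $I(\nu)=-\log(1-e^{-\nu})$, and $\nu I(\nu)$ attains its maximum $\log^22$ at $\nu=\log2$. So $d\,I(\nu)\le1-\eps$, and Theorem~\ref{Thm_red} contradicts Hypothesis~\ref{Hyp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor_DD}]
For $\theta\le1/2$ we have $\malg=\mcomp$, so Theorem~\ref{Thm_main}(i) applies. For $\theta>1/2$ we have $\malg=\minf$. By \cite[Theorem~1.1]{CGHL}, below $(1-\eps)\minf$ no algorithm at all outputs $\SIGMA$ with non-vanishing probability.
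\end{proof}

\section{The Bernoulli design}\label{Sec_Ber}

We now prove Theorem~\ref{Thm_main}(ii), so all tests in this section are ordinary. For an inclusion probability $p$ let $\Delta=-m\log(1-p)$. In the \emph{Poisson design} each individual picks $\Po(\Delta)$ tests uniformly with replacement. Erasing multiplicities yields the Bernoulli design with the same test results. It therefore suffices to treat decoders for the Poisson design.

As above, Lemma~\ref{Lem_deg} lets us assume that $m\sim ck\log(n/k)$ and $\Delta\sim d\log(n/k)$, with $c,d>0$ and $d\,I(d/c)<1$. Lemma~\ref{Lem_LLN} remains true, because the $Y_a$ are now independent $\Po(k\Delta/m)$ variables. The one new difficulty is that the degrees of the individuals vary. We handle it by padding with empty slots.

\subsection{The modified embedding}
Let $B=\lceil\log^3n\rceil$. Give each individual $B$ independent \emph{slots}, each holding $\Po(\Delta/B)$ uniformly random tests. The distribution $\upsilon$ of a slot satisfies
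\[
\upsilon(\emptyset)=e^{-\Delta/B},\qquad \upsilon(b)=e^{-\Delta/B}\frac{\Delta}{Bm}\quad\text{for a single test }b.
\]
Call an infected individual \emph{simple} if none of its slots holds more than one test. This fails with probability $O(\Delta^2/B)=O(1/\log n)$. By Markov's inequality, \whp\ at least $k'=\lfloor(1-\log^{-1/2}n)k\rfloor$ infected individuals are simple. If this fails, we set $\Xi=0$. Otherwise the first $k'$ simple ones form the \emph{pool}. Given which individuals are simple, the slots $A(i,t)$ of the pool are independent. Each holds a uniformly random test with probability $h=\Delta/(B+\Delta)$ and is empty otherwise.

Take $L=k'B$ and identify the labels with the slots of the pool. Run {\tt EMBED} with proposals of length $B$, with shifts in $\mathbb Z_B$ and with $\cU=\upsilon^{\otimes B}$. The relocation of an empty slot is empty. The relocation of a test is defined as before, with $Y_a$ and $Z_\omega$ computed from all $k$ infected individuals. Thus $\mu$ is now a distribution on $[m]\cup\{\emptyset\}$. The bounds~\eqref{eq_par} remain valid, and the spare indices are still unused because $D=B+D'$.

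\subsection{The analysis}
Lemma~\ref{Lem_mu}(i) is unchanged. The occupied slots of the pool form a subset of all edges at infected individuals, and $1/L=(1+o(1))(\Delta/B)/(k\Delta)$. So the proof of Lemma~\ref{Lem_mu}(ii) shows that \whp
\[
\mu(b)\le(1+o(1))\frac{\ell(\hs_b)\Delta}{Bm}\le e^{I+o(1)}\upsilon(b)\qquad\text{for all tests }b.
\]
Here we used that $\ell$ equals $e^I$ on positive results and $0$ on negative ones. Moreover, the number of occupied slots in the pool is $\Bin(L,h)$. Hence \whp\ $\mu(\emptyset)=1-(1+o(1))\Delta/B$, and so $\log(\mu(\emptyset)/\upsilon(\emptyset))=o(\Delta/B)$. A proposal $b$ with $W$ non-empty entries therefore satisfies
\[
\log\bigl(\mu^{\otimes B}(b)/\cU(b)\bigr)\le(I+o(1))W+o(\Delta).
\]
Under $\mu^{\otimes B}$ the variable $W$ is binomial with mean $(1+o(1))\Delta$. The Chernoff bound now yields Lemma~\ref{Lem_mu}(iii), with a possibly different $\kappa$.

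The proofs of Proposition~\ref{Prop_null} and Lemma~\ref{Lem_ideal} use only~\eqref{eq_par}, \eqref{eq_pi}, \eqref{eq_mix} and Lemma~\ref{Lem_mu}(iii). They carry over, apart from the $o(1)$ probability that there is no pool.

In the rest of Section~\ref{Sec_sym}, condition on the set of simple individuals and take $E=[s]\times[B]$. Impose the disjointness condition of tidiness only on the indices $e$ with $a_e\ne\emptyset$. In the proof of Lemma~\ref{Lem_rev}, the factor $m^{-k\Delta}$ becomes the probability of $A^0$, times $1-h$ for each empty index and $h/m$ for each other index. Reversal preserves this product, and the remaining factors are as before. The error terms are $O(s^2B^2/m)=o(1)$. Thus Proposition~\ref{Prop_sym} holds.

Finally, in Section~\ref{Sec_dist} let $\rho$ be the fraction of the pool that lies in $\cO$. It differs from $|\cO\cap V_1|/k$ by $o(1)$. The proofs of Proposition~\ref{Prop_stat} and Theorem~\ref{Thm_red} then apply verbatim with $L=k'B$. A polynomial time decoder with non-vanishing overlap would thus contradict Hypothesis~\ref{Hyp}. This proves Theorem~\ref{Thm_main}(ii).\qed

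\appendix

\section{Preliminaries}\label{App_pre}

\subsection{Proof of Lemma~\ref{Lem_LLN}}
For distinct tests $a,b$ the pair $(Y_a,Y_b)$ converges in distribution to two independent $\Po(\nu)$ variables. By Chebyshev's inequality, $m_{y,\omega}/m\to p_y\psi(\omega|y)$ in probability for each fixed $y,\omega$. Moreover,
\[
\sum_{y,\omega}(1+y)\frac{m_{y,\omega}}m=1+\frac{k\Delta}m\to1+\nu=\sum_{y,\omega}(1+y)p_y\psi(\omega|y).
\]
The claim follows from Scheff\'e's lemma.\qed

\subsection{Proof of Lemma~\ref{Lem_reg}}
Choose $\lceil\log n\rceil$ disjoint groups of $s$ vertices on each side, and pair the $i$th left group with the $i$th right group. In both models the induced sub-instances are independent and identically distributed.

In each of them, colour the edges independently and uniformly with $D$ colours. Every colour class is a binomial random bipartite graph of average degree $\Theta(\log^3n)$. By Hall's theorem and a union bound, it has a perfect matching with probability $1-n^{-\omega(1)}$; see \cite[Section~4.1]{JLR}.

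Toss a fair coin for each sub-instance. On heads, compute the matchings $\pi_1,\ldots,\pi_D$ by a fixed deterministic algorithm. On tails, exchange the two sides, run the same algorithm and invert its output. The distribution of the coloured graph is invariant under exchanging the sides, so~\eqref{eq_pi} holds. Let $f_{w,j}$ be the map on the edge from $w$ to $\pi_j(w)$. The procedure inspects only the graph, so the labels and the maps have the required distribution.\qed

\subsection{Proof of Lemma~\ref{Lem_deg}}
By subadditivity, the entropy of $\hs$ is $o(k\log n)$. The design is independent of $\SIGMA$. Hence the conditional entropy of $\SIGMA$, given the design, $\hs$ and the coins of the decoder, is at least $k\log(n/k)-o(k\log n)$.

Let $W$ be the number of infected individuals in the output. We may assume $K\ge k$. Given the output and $W$, the number of possibilities for $\SIGMA$ is at most
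\[
\binom KW\binom n{k-W}\le e^{2k}(K/k)^W(n/k)^{k-W}.
\]
Since $W$ takes at most $k+1$ values and $K/k=n^{o(1)}$, the same conditional entropy is at most $(k-\Erw W)\log(n/k)+o(k\log n)$. Thus $\Erw W=o(k)$.\qed

\subsection{Proof of Theorem~\ref{Thm_channel}(i)}
Choose $\eta>0$ with $d(I-\eta)>1$. Declare $x$ infected if and only if $\prod_{a\in\partial x}\ell(\hs_a)\ge e^{\Delta(I-\eta)}$.

The tests of a healthy individual are independent of $\hs$. By Lemma~\ref{Lem_LLN}, \whp\ the conditional expectation of its product given $\hs$ is $(m^{-1}\sum_a\ell(\hs_a))^\Delta=e^{o(\Delta)}$. By Markov's inequality it is then misclassified with probability at most $e^{-\Delta(I-\eta-o(1))}=o(k/n)$.

For an infected individual, the results of any two of its $\Delta$ choices converge in distribution to independent samples from $P^+$. Since $\log\ell$ is bounded on $\Omega^+$, Chebyshev's inequality shows that $\Delta^{-1}\sum_{a\in\partial x}\log\ell(\hs_a)\to I$ in probability. So it is misclassified with probability $o(1)$. Markov's inequality completes the proof.\qed

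\section{The Label Cover hypothesis}\label{App_LC}

The two results in this appendix are not used in the proofs above.

\subsection{Balanced maps}
Label Cover is often formulated with exactly $r$-to-$1$ maps. Define the \emph{balanced} version of $\LC(\gamma,\delta)$ by restricting all maps in both models to be $r$-to-$1$. The next lemma shows that the analogue of Hypothesis~\ref{Hyp} for the balanced version implies Hypothesis~\ref{Hyp}.

\begin{lemma}
Let $\delta<\gamma/4$. If $\LC(\gamma,\delta)$ is easy, then so is its balanced version.
\end{lemma}

\begin{proof}
Given an $r$-to-$1$ map $f$, draw the fibre sizes $(n_u)_{u\in[L]}$ of an independent uniformly random map $[Q]\to[L]$. For each $u$ with $n_u<r$, release $r-n_u$ random points of $f^{-1}(u)$. Distribute the released points at random so as to obtain a map $f'$ with fibre sizes $(n_u)_u$.

If $f$ is a uniform $r$-to-$1$ map, the distribution of $f'$ is invariant under permutations of $[Q]$, and so $f'$ is a uniform map. For an independent uniform $z\in[Q]$ we have
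\[
\pr[f'(z)\ne f(z)]\le\Erw|n_1-r|/r\le r^{-1/2}.
\]
So $(f',z,f(z))$ and $(f',z,f'(z))$ have total variation distance at most $r^{-1/2}$. In both triples the last two entries are uniform on $[Q]\times[L]$, and both distributions are invariant under relabelling $[Q]$ and $[L]$. Hence the same bound holds given any value of the last two entries. In other words, the procedure takes a planted balanced map to within $r^{-1/2}$ of a planted unrestricted map with the same labels. Applying it independently on all edges incurs an error of at most $S^2r^{-1/2}=o(1)$.
\end{proof}

\subsection{A low-degree lower bound}
The failure of low-degree polynomials is a standard form of evidence for hardness; it is the form used in~\cite{CGHWZ}. Write $\Erw_0$ and $\Erw_1$ for expectations in the null and the planted model of $\LC(\gamma,\delta)$, given $H$. Here asymptotics refer to $L\to\infty$.

\begin{proposition}
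Let $\delta<\gamma/8$. W.h.p.\ $H$ has the following property. Every polynomial $\Phi$ of degree at most $\sqrt S/2$ in the indicators $\ind{f_e(z)=u}$ satisfies
\[
|\Erw_1\Phi-\Erw_0\Phi|\le L^{-\Omega(1)}\sqrt{\mathrm{Var}_0\,\Phi}.
\]
\end{proposition}

\begin{proof}
Let $\eta=\gamma/(4+4\gamma)$ and $p=(\log L)^7/S$. The probability that some set of $i\le\sqrt S$ vertices spans more than $i/(1-\eta)$ edges is at most
\[
\sum_{1\le i\le\sqrt S}\Bigl(\frac{2eS}i\Bigr)^i(eip)^{i/(1-\eta)}
=\sum_{1\le i\le\sqrt S}\Bigl(2e^2(\log L)^7\,(eip)^{\eta/(1-\eta)}\Bigr)^i=o(1).
\]
Fix a graph $H$ without such a set. The likelihood ratio of the planted model with respect to the null model is $\sum_{F\subseteq E(H)}\Lambda_F$, where
\[
\Lambda_F=\Erw_{\tau,\tau'}\prod_{wv\in F}\bigl(L\ind{f_{wv}(\tau_w)=\tau'_v}-1\bigr).
\]
In the null model the $\Lambda_F$ are orthogonal. Moreover, $\Lambda_F$ is orthogonal to all polynomials of degree less than $|F|$. By the Cauchy--Schwarz inequality it suffices to bound the sum of $\Erw_0\Lambda_F^2$ over $1\le|F|\le\sqrt S/2$.

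Suppose that $F$ touches $l$ left and $l'$ right vertices. Taking two independent copies of the labels, we obtain
\[
\Erw_0\Lambda_F^2=Q^{-l}\prod_{v}\frac{(L-1)^{\deg_Fv}+(L-1)(-1)^{\deg_Fv}}L,
\]
where $v$ ranges over the right vertices of $F$. This vanishes if some $v$ has degree one. Otherwise $l'\le|F|/2$ and $\Erw_0\Lambda_F^2\le L^{|F|-l'-(1+\gamma)l}$. By the choice of $H$ we have $l+l'\ge(1-\eta)|F|$, and hence $l\ge(1/2-\eta)|F|$. The exponent is therefore at most
\[
\eta|F|-\gamma(1/2-\eta)|F|=-\gamma|F|/4.
\]
Since $H$ has at most $S^2$ edges, the sum is at most $\sum_{i\ge1}(S^2L^{-\gamma/4})^i=L^{-\Omega(1)}$.
\end{proof}

\end{document}
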